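# On the Guyon–Yao evaluations of the underfitting and overfitting sets: a short proof under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyon and Yao (1999) showed that a penalized criterion can select a wrong model only if the statistic on which the contrast depends is far enough from its central value. We derive their two main theorems from one inequality. The first takes two lines. The second, a square root bound for overfitting with smooth contrasts, reduces to the second derivative test for one function at one point. It needs neither the implicit function theorem nor a Lipschitz estimate for the estimators.

We state two conditions that the original proofs use but the original statements omit. The modulus of continuity for underfitting must also cover the true model, and in the second theorem the minimizer over the full model must be continuous at the central value. Counterexamples show that neither condition can be dropped. The second one is automatic for convex contrasts.

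## 1 Introduction and notations

Consider a statistical model with parameter set $\Theta\subset\mathbb R^m$ and true parameter $\theta_0\in\Theta$. For $P\subseteq M=\{1,\dots,m\}$, write $p=|P|$ and
$$\Theta_P=\{\theta\in\Theta:\ \theta_i=0 \text{ for all } i\notin P\}.$$
The true model $P_0$ is the support of $\theta_0$, and $p_0=|P_0|$. Given a contrast $U_n$ built from $n$ observations and a penalty $c_n>0$, put $\varepsilon=c_n/n$ and select
$$\widehat P_n\in\operatorname*{Argmin}_{P\subseteq M}\Big\{\min_{\Theta_P}U_n+\varepsilon p\Big\},\tag{1}$$
with ties broken arbitrarily. The two ways of being wrong are underfitting and overfitting:
$$M_n^-=\{\widehat P_n\not\supseteq P_0\},\qquad M_n^+=\{\widehat P_n\supsetneq P_0\}.$$

When $U_n$ depends on the data through a statistic $T_n$, Guyon and Yao [4, Theorems 1 and 2] enclose these events in deviation events for $T_n$. Their inclusions hold for fixed $n$ and involve no probability. The error bounds and consistency results of [4] all rest on them. Our aim is to prove these inclusions more simply.

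For Theorem 1 we use the same triangle inequality as [4], in a direct and shorter form. The main simplification concerns Theorem 2. The original proof applies the implicit function theorem in each submodel and differentiates the resulting branch to get a Lipschitz bound. It then inserts this bound in a Taylor formula, controlling derivatives uniformly on nested balls. We replace these steps by checking that one block matrix is positive definite. The conclusions of both theorems are kept in full, and the constant in the second is improved.

Read literally, Theorem 1(i) and Theorem 2 of [4] are false, because each omits a condition used in its proof. We include these two conditions, described in the abstract, and assume nothing else.

The original argument is the only earlier proof of these inclusions that we know. Our ingredients are classical. Making a quadratic form definite by adding a square goes back to Finsler [3] and Debreu [2]. Using this device to bound an optimal value from below by a quadratic belongs to the theory of augmented Lagrangians; see Rockafellar [6]. Perturbation theory offers another way around the implicit function theorem, through quadratic growth and Lipschitz stability of minimizers [1]. Here no rate for the minimizers is needed at all. The argument used for convex contrasts is that of Hjort and Pollard [5, Lemma 2].

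Section 2 contains the two theorems and their complete proofs. Section 3 treats convex contrasts and the sharpness of the constant. The counterexamples are in Appendix B.

## 2 Evaluation of the misfitting sets

Vectors carry the Euclidean norm and matrices the operator norm. A prime denotes transposition, and $a\wedge b=\min(a,b)$. Fix $n$, a set $F\subset\mathbb R^k$ and a point $\gamma_0\in F$. The assumptions of [4] are as follows.

**(C1) Factorization.** The set $\Theta$ is open, and $U_n(\theta)=U(\theta,T_n)$ with $T_n$ an $F$-valued statistic and $U:\Theta\times F\to\mathbb R$ continuous.

**(C2) Identifiability.** The point $\theta_0$ minimizes $U(\cdot,\gamma_0)$ on $\Theta$, and the support of every minimizer contains $P_0$.

**(C3) Smoothness.** For some open ball $V=B(\gamma_0;R_1)$ in $F$ and every $P\subseteq M$:

(i) for each $\gamma\in V$, the function $U(\cdot,\gamma)$ attains its minimum over $\Theta_P$ at a point $\theta_P(\gamma)$;

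(ii) the chosen minimizer $\theta_P(\gamma)$ is continuous in $\gamma\in V$.

One choice of the minimizers is fixed throughout. Set $\sigma_P(\gamma)=U(\theta_P(\gamma),\gamma)$. By (C2) and (C3-i),
$$\sigma_P(\gamma_0)=\sigma_{P_0}(\gamma_0)\ \text{ for }P\supseteq P_0,\qquad \Delta_2:=\min_{P\not\supseteq P_0}\big[\sigma_P(\gamma_0)-\sigma_{P_0}(\gamma_0)\big]>0.\tag{2}$$
If $P_0=\emptyset$, underfitting is impossible and the statements about it are to be ignored.

Let $\Phi,\Psi:[0,R_1]\to[0,\infty]$ be any nondecreasing functions that tend to $0$ at $0$ and satisfy, for $\gamma\in V$,
$$|\sigma_P(\gamma)-\sigma_P(\gamma_0)|\le\Phi(\|\gamma-\gamma_0\|)\quad\text{if }P\not\supseteq P_0\text{ or }P=P_0,\tag{3}$$
$$|\sigma_P(\gamma)-\sigma_P(\gamma_0)|\le\Psi(\|\gamma-\gamma_0\|)\quad\text{if }P\supseteq P_0.\tag{4}$$
Such functions exist under (C1) and (C3), since the finitely many $\sigma_P$ are continuous. Put $\Phi^{-1}(y)=\inf\{u:\Phi(u)\ge y\}$ with $\inf\emptyset=\infty$, and define $\Psi^{-1}$ likewise. Both are positive for $y>0$.

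### 2.1 Main results

**Theorem 1.** *Assume (C1), (C2) and (C3), and let $\Phi,\Psi$ be as in (3) and (4).*

*(i) We have*
$$M_n^-\subseteq\Big\{\|T_n-\gamma_0\|\ge R_1\wedge\Phi^{-1}\Big(\frac12\Big[\Delta_2-m\frac{c_n}{n}\Big]\Big)\Big\}.\tag{5}$$
*If $c_n/n\le\eta_0^-:=\Delta_2/(2m)$, then, with $\delta_0^-:=R_1\wedge\Phi^{-1}(\Delta_2/4)$,*
$$M_n^-\subseteq\{\|T_n-\gamma_0\|\ge\delta_0^-\}.\tag{6}$$

*(ii) We have*
$$M_n^+\subseteq\Big\{\|T_n-\gamma_0\|\ge R_1\wedge\Psi^{-1}\Big(\frac{c_n}{2n}\Big)\Big\}.\tag{7}$$

**Comment.** The case $P=P_0$ of (3) is absent from the definition of $\Phi$ in [4, (5)], but it is used in [4, (13)]. Appendix B.1 shows that it cannot be dropped. If one keeps the original definition, the proof below gives (i) with $(\Phi+\Psi)/2$ in place of $\Phi$.

The second theorem involves two more conditions. The first is taken from [4].

**(D) Second-order smoothness.** For each $P\subseteq M$, the restriction of $U$ to $\Theta_P\times F$ is $C^2$ near $(\theta_P(\gamma_0),\gamma_0)$, and its Hessian in $(\theta_i)_{i\in P}$ is positive definite at that point. Also, $\theta_P(\gamma_0)=\theta_0$ whenever $P\supseteq P_0$.

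**(L) Localization.** $\theta_M(\gamma)\to\theta_0$ as $\gamma\to\gamma_0$.

If $F$ is not a neighborhood of $\gamma_0$ in $\mathbb R^k$, then $C^2$ means, as usual, having a local $C^2$ extension, which we also call $U$. Put $z_0=(\theta_0,\gamma_0)$ and
$$H=\Big[\frac{\partial^2U}{\partial\theta_i\,\partial\theta_j}(z_0)\Big],\qquad K=\Big[\frac{\partial^2U}{\partial\theta_i\,\partial\gamma_j}(z_0)\Big].$$

**Theorem 2.** *Assume (C1), (C3-i), (D) and (L). For every $\delta_0^+>0$ such that*
$$(\delta_0^+)^2\,\|K'H^{-1}K\|<2,\tag{8}$$
*there is $\eta_0^+>0$, independent of the data and of the penalty, such that $c_n/n\le\eta_0^+$ implies*
$$M_n^+\subseteq\Big\{\|T_n-\gamma_0\|\ge\delta_0^+\sqrt{c_n/n}\Big\}.\tag{9}$$

**Comments.**

(i) Given (D), condition (L) follows from (C3-ii). It also follows from convexity (Proposition 3).

(ii) The proof in [4] relies on its Lipschitz estimate (17), which implies (L). That estimate is obtained by identifying the global minimizer with the local branch given by the implicit function theorem. This is legitimate only if the minimizer is already known to lie near $\theta_0$. Thus Theorem 2 covers every case in which the original argument is valid. Without (L), the conclusion can fail for all constants (Appendix B.2).

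(iii) The constant in [4, (18)] is $1\wedge\sqrt{2/b^5}$, where $b$ bounds $\|H^{-1}\|$ and $\|K\|$. It satisfies (8), because the left side of (8) is then at most $b^3\wedge 2b^{-2}<2$. The number $2$ in (8) cannot be increased (Section 3.2).

### 2.2 Proofs

Write $P=\widehat P_n$ and $t=\|T_n-\gamma_0\|$. If $t<R_1$, comparing $P$ with $P_0$ in (1) gives
$$(p-p_0)\,\varepsilon\le\sigma_{P_0}(T_n)-\sigma_P(T_n).\tag{10}$$
The left side is always at least $-m\varepsilon$, and on $M_n^+$ it is at least $\varepsilon$.

**Proof of Theorem 1.** We may assume $t<R_1$. Bounding the right side of (10) by (2)–(4), we get
$$-m\varepsilon\le2\Phi(t)-\Delta_2\ \text{ on }M_n^-,\qquad\qquad \varepsilon\le2\Psi(t)\ \text{ on }M_n^+.$$
By the definition of $\Phi^{-1}$ and $\Psi^{-1}$, these give (5) and (7). If $\varepsilon\le\eta_0^-$, the first one gives $\Phi(t)\ge\Delta_2/4$, hence (6). ∎

The next proof uses the second derivative test: a $C^2$ function has a strict local minimum at any critical point where its Hessian is positive definite.

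**Proof of Theorem 2.** Write $\delta=\delta_0^+$ and consider
$$G(\theta,\gamma)=U(\theta,\gamma)-U(\theta_0,\gamma)+\delta^{-2}\|\gamma-\gamma_0\|^2 .$$
The point $\theta_0=\theta_M(\gamma_0)$ minimizes $G(\cdot,\gamma_0)$ on the open set $\Theta$, and $G(\theta_0,\gamma)=\delta^{-2}\|\gamma-\gamma_0\|^2$. So $G$ and its gradient vanish at $z_0$, and its Hessian there is
$$\begin{pmatrix}H&K\\K'&2\delta^{-2}I\end{pmatrix}.$$
The associated quadratic form is
$$(x+H^{-1}Ky)'H(x+H^{-1}Ky)+y'\big(2\delta^{-2}I-K'H^{-1}K\big)y,$$
which is positive definite by (D) and (8). Hence $G\ge0$ near $z_0$. By (L), there is $r\in(0,R_1)$ such that $G(\theta_M(\gamma),\gamma)\ge0$ for all $\gamma\in F$ with $\|\gamma-\gamma_0\|<r$.

Let $\varepsilon\le\eta_0^+:=(r/\delta)^2$. If $t\ge r$, then $t\ge\delta\sqrt\varepsilon$. If $t<r$, then on $M_n^+$, using (10), $\theta_0\in\Theta_{P_0}$ and $\Theta_P\subseteq\Theta$,
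$$\varepsilon\le\sigma_{P_0}(T_n)-\sigma_P(T_n)\le U(\theta_0,T_n)-U(\theta_M(T_n),T_n)\le t^2/\delta^2 .$$
This proves (9). ∎

Only the case $P=M$ of (D) was used.

## 3 Applications

### 3.1 Convex contrasts

For convex contrasts, Theorem 2 holds under exactly the hypotheses listed in [4].

**Proposition 3.** *Assume (C1), (C3-i) and (D). Suppose that, for each $\gamma\in F$ near $\gamma_0$, the function $U(\cdot,\gamma)$ extends to a convex function on a convex set containing $\Theta$. Then (L) holds, and so does the conclusion of Theorem 2.*

See Appendix A for the proof. All the contrasts of [4, Section 3] have this convexity property.

- For least squares regression, $U(\theta,\gamma)=(\theta-\gamma)'Q(\theta-\gamma)$ with $Q$ positive definite.
- For autoregressions, Whittle's contrast is a quadratic polynomial in $\theta$. Its Hessian is a positive multiple of $[\gamma(i-j)]$, which is positive definite for $\gamma$ near $\gamma_0$. The causality region $\Theta$ need not be convex, which is why we allow an extension.
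- For conditional autoregressive fields, $\Theta$ is convex. Up to an affine term, the contrast is an average over $\lambda$ of the convex functions $-\log\big(1-2\sum_\ell\theta_\ell\cos\langle\lambda,\ell\rangle\big)$.
- For categorical data and finite state Markov fields, the contrast is a nonnegative combination of the convex functions $\log\sum_x e^{\langle\theta,\phi(x,v)\rangle}-\langle\theta,\phi(a,v)\rangle$.

In these models, (L) therefore adds nothing to (C1), (C3-i) and (D).

### 3.2 Support of a mean

Take $\Theta=F=\mathbb R^m$, $\gamma_0=\theta_0$ and $U(\theta,\gamma)=\|\theta-\gamma\|^2$, with $T_n$ a sample mean and $P_0\ne M$. Then $H=2I$ and $K=-2I$, so (8) allows every $\delta_0^+<1$.

Here $\sigma_P(\gamma)=\sum_{i\notin P}\gamma_i^2$. The criterion keeps coordinate $i$ if $T_{n,i}^2>\varepsilon$ and discards it if $T_{n,i}^2<\varepsilon$. Suppose that $\varepsilon<\theta_{0,i}^2$ for all $i\in P_0$, and let $e_j$ be a coordinate vector with $j\notin P_0$. Then the value $T_n=\theta_0+te_j$ leads to overfitting for every $t>\sqrt\varepsilon$. So (9) fails for every $\delta_0^+>1$, and the number $2$ in (8) is the best possible.

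## A Proof of Proposition 3

By the second derivative test, $\theta_0$ is a strict local minimizer of $U(\cdot,\gamma_0)$. For every small $\rho>0$, the sphere $S=\{\theta:\|\theta-\theta_0\|=\rho\}$ therefore lies in $\Theta$, and
$$U(\theta,\gamma)>U(\theta_0,\gamma)\quad\text{for all }\theta\in S$$
when $\gamma=\gamma_0$. Since $U$ is continuous and $S$ is compact, this remains true for all $\gamma\in F$ near $\gamma_0$.

For such $\gamma$, the convex extension of $U(\cdot,\gamma)$ is at most $U(\theta_0,\gamma)$ on the segment from $\theta_0$ to $\theta_M(\gamma)$. This segment cannot meet $S$, so $\|\theta_M(\gamma)-\theta_0\|<\rho$. ∎

## B Two counterexamples

In both examples $m=k=1$ and $\Theta=F=\mathbb R$. The statistic $T_n$ may be taken to be the mean of $n$ independent $N(\gamma_0,1)$ observations.

### B.1 The modulus $\Phi$ must cover the true model

Let $U(\theta,\gamma)=\theta^2-2\gamma\theta$, $\theta_0=\gamma_0=1$ and $R_1=2$. Conditions (C1)–(C3) hold, with
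$$\sigma_\emptyset(\gamma)=0,\qquad\sigma_{P_0}(\gamma)=-\gamma^2,\qquad\Delta_2=1.$$
The function $\Phi(u)=u/10$ satisfies (3) for $P=\emptyset$, the only model not containing $P_0$, and gives $\delta_0^-=2$. But for $\varepsilon\le\eta_0^-=1/2$, every value $0\le T_n<\sqrt\varepsilon$ leads to underfitting and satisfies $|T_n-\gamma_0|\le1$. Thus (5) and (6) fail for this $\Phi$.

### B.2 Condition (L) cannot be dropped

Let $\theta_0=\gamma_0=0$, so that $P_0=\emptyset$, and let
$$U(\theta,\gamma)=\theta^2(1-\gamma\theta)(3-\gamma\theta).$$
This is a polynomial with $U(\theta,0)=3\theta^2$, so (C1), (C2) and (D) hold. For $\gamma\neq0$ it is a quartic in $\theta$ with positive leading coefficient, so (C3-i) holds too. However,
$$\sigma_{P_0}(\gamma)=0,\qquad\sigma_M(\gamma)\le U(2/\gamma,\gamma)=-4/\gamma^2\qquad(\gamma\ne0).$$
Overfitting therefore occurs whenever $0<|T_n|<2/\sqrt\varepsilon$. Hence (9) fails, on an event of positive probability, for every $\delta_0^+>0$ and every penalty.

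## References

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] G. Debreu, Definite and semidefinite quadratic forms, *Econometrica* **20** (1952), 295–300.

[3] P. Finsler, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, *Comment. Math. Helv.* **9** (1937), 188–192.

[4] X. Guyon and J.-F. Yao, On the underfitting and overfitting sets of models chosen by order selection criteria, *J. Multivariate Anal.* **70** (1999), 221–249. Statements and equation numbers refer to the version hal-00272372.

[5] N. L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes, preprint (1993), arXiv:1107.3806.

[6] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* **12** (1974), 268–285.
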